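# A Short Proof and a Correction of the Recovery Theorem for Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of (Jackson 2014) that an equilibrium lost on a subtree can be recovered by solving two small games. We show that the theorem is false as printed, for two independent reasons. We correct the recovery games without adding any information sets, and prove the original conclusion for every game, subtree and equilibrium. The proof consists of one identity and one chain of inequalities.

## Introduction

This paper gives a short proof that an equilibrium can be rebuilt after its actions on a subtree have been discarded. The method is that of (Jackson 2014): keep the subtree and the path leading to it, and replace each branch that leaves the path by its expected payoff. The main result of that paper, its Theorem 2, says that solving this game once for each player yields an equilibrium of the full game.

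That statement cannot be proved word for word, because it is false. It can fail when the given equilibrium plays badly at an information set that it never reaches. It can also fail when the path contains only part of an information set. We give a small counterexample for each failure, and know of no earlier report of either.

We therefore prove a corrected theorem. It has the same conclusion, and it places no further restriction on the game, the subtree, the given equilibrium or the solutions chosen. Only the recovery games change, and only when one of the two defects is present. When neither is present, we obtain Jackson's theorem for his own games.

The idea is to group plays by the opponent's first decision *outside* the recovery game. Such plays never enter the subtree, so their contribution does not depend on the recovered strategy. The argument needs neither induction over the tree nor the Minimax theorem.

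## Extensive Games

We consider a finite two-player zero-sum extensive game $\Gamma$ with chance moves. It has histories $H$, terminal histories $Z$, and a payoff $u$ that player 1 maximizes and player 2 minimizes. We write $h\sqsubseteq h'$ when $h$ is a prefix of $h'$, allowing equality. The opponent of player $i$ is always $j=3-i$.

We assume **perfect recall**: all histories in an information set are preceded by the same list of the acting player's own information sets and actions. A **strategy** gives a distribution over actions at each of a player's information sets.

For a profile $\rho$, let $\pi^\rho(h,z)$ be the product of the action probabilities from $h$ to $z$. The expected payoff from $h$ is

$$v_\rho(h)=\sum_{z\in Z,\ h\sqsubseteq z}\pi^\rho(h,z)\,u(z), \tag{1}$$

and $u(\rho)$ is this quantity at the root. The probability of reaching $h$ factors as $\pi_j^\rho(h)\,\pi_{-j}^\rho(h)$, where the first factor collects the actions of player $j$. By perfect recall, that factor is constant on each information set $J$ of player $j$. When $j$ plays $\tau$, we write it as $\pi_j^\tau(J)$.

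A profile $\sigma=(\sigma_1,\sigma_2)$ is an **equilibrium** if

$$u(\tau_1,\sigma_2)\le u(\sigma)\le u(\sigma_1,\tau_2)\qquad\text{for all }\tau_1,\tau_2 .$$

All equilibria have the same payoff $V$. The **exploitability** of a player 1 strategy $\rho_1$ is $V-\min_\tau u(\rho_1,\tau)$.

## Recovery Problem

A set of histories **splits** an information set if it contains some but not all of its members. A **subtree** is a nonempty set $T\subseteq H$ that is closed under descendants and splits no information set. In the recovery problem we know an equilibrium $\sigma$ outside $T$, and must fill in $T$ so as to obtain an equilibrium again.

The **path** $P_T$ consists of the histories outside $T$ that have a descendant in $T$. Thus $T\cup P_T$ is the set of all prefixes of members of $T$.

## Approaches to Decomposition

### Strategy Grafting

Strategy grafting (Waugh, Bard, and Bowling 2009) holds player $i$ to $\sigma_i$ outside $T$ and leaves the opponent free everywhere. As (Jackson 2014) shows, this solves the recovery problem. The lost strategy is still available to player $i$, so a solution must guarantee at least as much. We reuse this observation. The drawback of grafting is that the game to be solved has the whole tree.

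### Jackson's Approach

Jackson's recovery game for player $i$ keeps only $T\cup P_T$. On $P_T$, the moves of player $i$ become chance moves that follow $\sigma_i$. An action leading to a history $h\notin T\cup P_T$ ends the game with payoff $v_\sigma(h)$.

His theorem takes an equilibrium of the recovery game for each $i$, and inserts player $i$'s part of it into $\sigma_i$. It asserts that the two resulting strategies form an equilibrium of $\Gamma$. The published argument uses three lemmas, an exchange of equilibrium strategies, and an induction over reachable information sets.

### Safe Re-solving

The method of (Burch, Johanson, and Bowling 2014) uses a different game, whose solutions do not improve the opponent's best-response values at the roots of the subtree. They prove that this property is enough for safety. Their theorem does not settle our question, since Jackson's game lets those values improve when the opponent has a better option elsewhere.

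The "full gadget" of (Milec, Kubíček, and Lisý 2024) also keeps the path. It evaluates the branches that leave the path with a value function of both players' reach probabilities, where Jackson uses constants.

## Our Approach

### Application To The Recovery Problem

Fix the player $i$ whose strategy is being recovered.

**Definition 1.** *A **region** is a set $K\supseteq T$ of histories that is closed under prefixes and splits no information set of the opponent $j$.*

**Definition 2.** *Let $K$ be a region and $\beta$ a strategy of player $j$. The **recovery game** $\Gamma_i(K,\beta)$ is played like $\Gamma$, with two changes. On $K\setminus T$, the moves of player $i$ are chance moves that follow $\sigma_i$. On reaching a history $h\notin K$, the game ends with payoff $v_{(\sigma_i,\beta)}(h)$.*

Jackson's game is this construction with $K=T\cup P_T$ and $\beta=\sigma_j$, except that his $K$ need not be a region.

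**Definition 3.** *An **exit** is an information set $J$ of player $j$ outside $K$ such that all of $j$'s earlier information sets lie in $K$. Its counterfactual value under a strategy $\tau$ of player $j$ is*

$$c_J(\tau)=\sum_{h\in J}\pi_{-j}^{\sigma}(h)\,v_{(\sigma_i,\tau)}(h). \tag{2}$$

*A strategy is **optimal at $J$** if it minimizes $c_J$ (for $j=2$) or maximizes $c_J$ (for $j=1$).*

Our main result, Theorem 1, is that recovery succeeds whenever, for each player, $K$ is a region and $\beta$ is optimal at every exit. The first appendix contains the whole proof.

Theorem 2, in the second appendix, shows that these conditions can always be met with two adjustments to Jackson's game:

1. If the path splits an information set of the opponent, keep the rest of that set and its prefixes as well.
2. If $\sigma_j$ is not optimal at an exit, let the opponent play optimally from that exit onward when computing the leaf payoffs. This is needed only at exits that $\sigma_j$'s own actions rule out.

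Neither adjustment uses the lost part of $\sigma$. The first may add histories, but neither adds an information set, so the strategies to be computed are no larger than Jackson's.

### Comparison to Earlier Work

Both adjustments have precedents. Counterfactual values come from (Zinkevich et al. 2007). In (Burch, Johanson, and Bowling 2014), best responses are distinguished from counterfactual best responses, and strategies are repaired at unreached information sets, as in our second adjustment. The same distinction is developed for value functions in (Kovařík et al. 2023).

The closest precedent for regions is (Zhang and Sandholm 2021). They observe that fixing one player's strategy outside a set fixes the opponent's best response outside a somewhat larger set, and they account for the histories in between.

Factoring the opponent's reach probability out of a sum over plays is also standard. For example, it is done at the roots of the subtree in (Moravčík et al. 2017). Our simplification is to do it at the exits. The values there are the same before and after recovery, so we never have to track how a change inside $T$ propagates up the path.

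Like Jackson's theorem, ours concerns a single set $T$, which may have many roots. Re-solving several subtrees independently raises a separate difficulty, discussed in (Brown and Sandholm 2017).

## Results

Two examples show that the printed theorem is false and that neither adjustment can be omitted.

| Game | Worst exploitability, game as printed | Worst exploitability, corrected game |
|---|---|---|
| An unreached mistake | 1 | 0 |
| A split information set | 1/2 | 0 |

### An Unreached Mistake

This game has perfect information. Player 2 either quits, for payoff $0$, or continues. If she continues, a fair coin selects one of the two players. That player names $+1$ or $-1$, and the number named is the payoff.

Let $\sigma$ have player 2 quit, and have each player name $+1$ if selected. Player 1 cannot affect the outcome, and continuing yields at least $0$. So $\sigma$ is an equilibrium and $V=0$.

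Let $T$ be player 1's decision and its two leaves. In Jackson's game for player 1, the history at which player 2 names a number becomes a leaf worth $+1$. It is an equilibrium of that game for player 1 to name $-1$ and player 2 to quit, since continuing would also yield $0$. In the full game, player 2 answers this strategy by continuing and naming $-1$. The payoff is $-1<V$, so the recovered strategy belongs to no equilibrium.

The step that fails in (Jackson 2014) is inequality (26). The induction there covers reachable information sets, but is applied to successors that need not be reachable.

### A Split Information Set

A fair coin selects $L$ or $R$. Without seeing it, player 2 picks $t\in\{-1,+1\}$. After $R$, the game ends with payoff $t$. After $L$, player 1 picks $s\in\{-1,+1\}$ without seeing $t$, and the payoff is $st$. In terms of the means $\bar s$ and $\bar t$, the expected payoff is $(\bar s+1)\bar t/2$. Hence $\bar s=-1$, $\bar t=0$ is an equilibrium with $V=0$, and it reaches every information set.

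Let $T$ be player 1's information set and its descendants. The path contains $L$ but not $R$, so it splits player 2's information set. Jackson's game makes $R$ a leaf, and its expected payoff is $\bar s\bar t/2$ plus a constant. Its only equilibrium is $\bar s=\bar t=0$. In the full game, player 2 answers $\bar s=0$ with $t=-1$, for payoff $-1/2<V$.

Here no choice of solution, and no choice of payoff at the new leaf, would help. The step that fails in (Jackson 2014) is the expansion of the opponent's strategy in Lemmas 2 and 3, which would have her act differently at $L$ and $R$.

## Appendix One: Proof of the Recovery Theorem

Consider a recovery game $\Gamma_i(K,\beta)$, and let $u_r$ be its expected payoff. A strategy $x$ of player $i$ in this game is defined on $T$, and a strategy $y$ of player $j$ is defined on $K$.

**Definition 4.** *The **expansion** $x^+$ follows $x$ on $T$ and $\sigma_i$ elsewhere. The expansion $y^+$ follows $y$ on $K$ and $\beta$ elsewhere. The **restriction** of a full-game strategy $\tau$ to the recovery game is written $\tau^-$.*

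The expansions are legal strategies, because $T$ splits no information set of $i$ and $K$ splits none of $j$.

We take $i=1$ in all proofs. The other case follows by exchanging the players and negating $u$.

**Lemma 1.** *For all recovery-game strategies $x,y$ and every full-game strategy $\tau$ of player 2,*

$$u_r(x,y)=u(x^+,y^+), \tag{3}$$

$$u(x^+,\tau)=u_r(x,\tau^-)+\sum_{\text{exits }J}\pi_2^\tau(J)\,\bigl(c_J(\tau)-c_J(\beta)\bigr). \tag{4}$$

*Proof.* Since $K$ is closed under prefixes, a play that leaves $K$ never returns. Under $(x^+,y^+)$, play therefore proceeds as in the recovery game while it is in $K$, and follows $(\sigma_1,\beta)$ afterwards. The new leaves pay exactly the expectation of that continuation. This gives (3).

Now group the terminal histories by the first history outside $K$ at which player 2 moves, if there is one. The histories that arise in this way are precisely the members of the exits. A terminal history through an exit has no prefix in $T$, since otherwise it would lie in $T$ and all its prefixes would lie in $K$. So $x^+$ agrees with $\sigma_1$ all along it, and

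$$u(x^+,\tau)=B+\sum_{\text{exits }J}\pi_2^\tau(J)\,c_J(\tau),$$

where $B$ is the contribution of the terminal histories on which player 2 moves only in $K$.

The term $B$ and the weights $\pi_2^\tau(J)$ involve $\tau$ only inside $K$, while $c_J(\tau)$ involves $\tau$ only outside $K$. Replacing $\tau$ by $(\tau^-)^+$ thus changes nothing on the right except that each $c_J(\tau)$ becomes $c_J(\beta)$. By (3), the left side becomes $u_r(x,\tau^-)$. Subtracting gives (4). □

**Theorem 1.** *Let $\sigma$ be any equilibrium of $\Gamma$ and $T$ any subtree. For each $i$, take a region $K$ and an opponent strategy $\beta$ that is optimal at every exit, and let $x_i$ be player $i$'s strategy in any equilibrium of $\Gamma_i(K,\beta)$. Then $(x_1^+,x_2^+)$ is an equilibrium of $\Gamma$.*

*Proof.* Let $(x_1,y)$ be the equilibrium of player 1's recovery game. For every strategy $\tau$ of player 2 in $\Gamma$,

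$$u(x_1^+,\tau)\ \ge\ u_r(x_1,\tau^-)\ \ge\ u_r(x_1,y)\ \ge\ u_r(\sigma_1^-,y)\ =\ u(\sigma_1,y^+)\ \ge\ V. \tag{5}$$

The first inequality holds because every term of the sum in (4) is nonnegative. The next two hold because $(x_1,y)$ is an equilibrium. The equality is (3), and the last inequality holds because $\sigma$ is an equilibrium.

Symmetrically, $u(\tau_1,x_2^+)\le V$ for every $\tau_1$. Hence $u(x_1^+,x_2^+)=V$, and neither player gains by deviating. □

Taking $K=H$ leaves no exits, so Theorem 1 also contains Jackson's result on strategy grafting.

## Appendix Two: Proof That the Conditions Can Be Met

**Theorem 2.** *Let $\sigma$ be any equilibrium, $T$ any subtree and $i$ either player.*

*(a) There is a region whose opponent information sets are exactly those that meet $T\cup P_T$. It equals $T\cup P_T$ if that set splits none of them.*

*(b) For any region, $\sigma_j$ is optimal at every exit $J$ with $\pi_j^\sigma(J)>0$. Some strategy $\beta$ is optimal at all exits and differs from $\sigma_j$ only at information sets $I$ with $\pi_j^\sigma(I)=0$.*

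*Proof.* (a) Let $K$ consist of $T\cup P_T$ and all prefixes of members of the opponent information sets that meet $T\cup P_T$. Then $K$ is closed under prefixes and contains each of those sets entirely. If none of them is split, nothing has been added.

It remains to check that $K$ meets no other opponent information set. Suppose the opponent moves at an added history $g$. Then $g\sqsubseteq h'$, where $h'$ shares an opponent information set with some $h\in T\cup P_T$. By perfect recall, the information set of $g$ contains a prefix of $h$, so it meets $T\cup P_T$.

(b) Call an exit $J$, together with the later information sets of player 2, the *block* of $J$. By perfect recall, different exits have disjoint blocks. The value $c_J$ depends only on the strategy in the block of $J$, and it attains a minimum by compactness. Obtain $\beta$ from $\sigma_2$ by substituting a minimizer on each block where $\sigma_2$ is not already one. Then $\beta$ is optimal at every exit.

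Apply Lemma 1 to the game $\Gamma_1(K,\sigma_2)$, with $x=\sigma_1^-$ and $\tau=\beta$. Since $\beta^-=\sigma_2^-$, it gives

$$0\ \le\ u(\sigma_1,\beta)-u(\sigma)\ =\ \sum_{\text{exits }J}\pi_2^\sigma(J)\,\bigl(\min c_J-c_J(\sigma_2)\bigr).$$

No term is positive, so all are zero. Thus $\pi_2^\sigma(J)=0$ wherever a substitution was made, and then $\pi_2^\sigma$ vanishes on the whole block of $J$. □

Theorems 1 and 2 together solve the recovery problem for every game, subtree and equilibrium. They also cover the unchanged construction when neither defect is present.

**Corollary 1.** *Suppose $P_T$ splits no information set, and each $\sigma_j$ is optimal at those exits $J$ of $T\cup P_T$ with $\pi_j^\sigma(J)=0$. Then Theorem 2 of (Jackson 2014) holds as printed. The second condition is automatic if $\sigma$ gives positive probability to every action of the players on $P_T$.*

*Proof.* The set $T\cup P_T$ is a region, and by Theorem 2(b), $\sigma_j$ is optimal at the remaining exits too. Apply Theorem 1 with $\beta=\sigma_j$. For the last claim, all of $j$'s moves before an exit are made on $P_T$, so $\pi_j^\sigma(J)>0$ at every exit. □

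Lemma 1 assumes nothing about $\sigma$ or $\beta$. It therefore also bounds the loss when the second adjustment is skipped or the games are solved inexactly.

**Corollary 2.** *Let $K$ be a region for $i=1$, let $\sigma_1$ and $\beta$ be arbitrary strategies, and put $\delta=\sum_{\text{exits }J}\bigl(c_J(\beta)-\min c_J\bigr)$. If $\min_y u_r(x,y)\ge\max_{x'}\min_y u_r(x',y)-\varepsilon$, then*

$$\min_\tau u(x^+,\tau)\ \ge\ \min_\tau u(\sigma_1,\tau)-\varepsilon-\delta. \tag{6}$$

*Proof.* The weights in (4) lie in $[0,1]$, so for every $\tau$,

$$u(x^+,\tau)\ \ge\ \min_y u_r(x,y)-\delta\ \ge\ \min_y u_r(\sigma_1^-,y)-\varepsilon-\delta .$$

By (3), the last minimum is at least $\min_\tau u(\sigma_1,\tau)$. □

The first example attains equality in (6), with $\varepsilon=0$ and $\delta=1$.
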